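# The Metric Spaces Where Optimal Facility Location Is Strategyproof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a single facility can be placed truthfully with no loss in utilitarian social cost, in any metric space where every profile has an optimal location. This is possible for every number of agents if and only if the space is *sharp*: the social cost of a location always exceeds the optimum by at least its distance from the optimal set. In all sharp spaces, the same deterministic mechanism is strategyproof and optimal. In every other space, the approximation ratio of randomized strategyproof mechanisms is bounded away from 1 for all large populations. For finite spaces with rational distances, sharpness can be tested in polynomial time. We also give a strategyproof $\frac97$-approximation for three agents in any metric space with compact closed balls, so the ratio $\frac43$ of random dictator is not tight there.

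## 1 Introduction

Several agents report points of a metric space, and a mechanism uses the reports to choose a site for one facility. Each agent pays her distance to the site. The designer would like to minimize the sum of these distances, and must make sure that nobody gains by lying. Since the work of Procaccia and Tennenholtz [19], the tension between these two goals has been measured by the best approximation ratio of a strategyproof mechanism.

For $n\ge2$ agents, this ratio is at least $1$, and the random dictator shows that it is at most $2-\frac2n$ [1]. The value $1$ is attained on lines [17], on trees [21], and on median spaces [18]. It is also attained on the simplex with the $\ell_1$ distance [12, 10], which is not a median space. In contrast, onto deterministic strategyproof mechanisms are dictatorial on a continuous circle [21], and nearly so on large discrete circles [8].

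Less is known about randomized mechanisms. Meir [16] proved the first lower bounds above $1$ by solving linear programs for three agents on particular graphs. One of these bounds is $\frac{13}{12}$, and he asked whether the upper bound of $\frac43$ is tight for general graphs. Rogowski and Dziubiński [20] developed the computational approach for continuous graphs. For three agents, they certified that the best ratio lies in $[1.0591,1.10747]$ on the circle and in $[1.0782,1.2028]$ on a theta graph. In Euclidean space, Barak [5] proved lower bounds for generalized random dictators, and Hastings and Ivkov [14] note the absence of a lower bound for all randomized mechanisms.

These results treat one space, or one family of spaces, at a time. They leave open which property of a metric makes truthfulness costly, and whether randomization can remove the cost in a space where deterministic mechanisms cannot.

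### 1.1 Contribution

Our main result, Theorem 1, applies to every metric space in which optimal locations exist. It assumes no finiteness, convexity or linear structure. An optimal strategyproof mechanism exists for all $n$ exactly when
$$SC(\mathbf a,z)\ \ge\ OPT(\mathbf a)+d\big(z,\mathrm{Opt}(\mathbf a)\big)$$
for every profile $\mathbf a$ and location $z$. Equivalently, adding one agent always leaves some optimal location optimal.

When the inequality holds, it suffices to minimize $\sum_i(1+2^{-i})\,d(a_i,z)$. When it fails, even at one profile, there is a $\delta>0$ such that no randomized strategyproof mechanism has a ratio below $1+\delta$ once $n$ is large. Thus if randomized mechanisms can approach the optimum as $n$ grows, then a deterministic mechanism attains it for every $n$.

Section 4 applies the theorem:

- Finite spaces with rational distances can be tested in polynomial time. Computing the best ratio for a bounded number of agents cannot replace this test.
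- Finite Helly graphs, weakly median graphs, matroid basis graphs and benzenoids all have optimal strategyproof mechanisms. The discrete circles that have one for all $n$ are $C_3$, $C_4$ and $C_6$.
- A lower bound of $1+\delta$ for large $n$ holds on every continuous graph with a cycle, and on every complete Riemannian manifold of dimension at least two, including the plane. The constant $\delta$ depends on the space, and we do not compute it.

Section 5 answers Meir's question for three agents. We obtain a ratio of $\frac97$ in every space with compact closed balls. This includes all finite graphs, whether discrete or continuous. Table 1 collects the results.

## 2 Preliminaries

Let $\langle\mathcal X,d\rangle$ be a metric space. A *profile* is a tuple $\mathbf a\in\mathcal X^n$. Under a lottery $h$ over locations, agent $i$ has cost $c_i(h)=E_{z\sim h}[d(a_i,z)]$, and we call $c(h)\in\mathbb R^n$ the *cost vector* of $h$. A location is identified with the lottery that always selects it.

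The *social cost* is $SC(\mathbf a,h)=\sum_i c_i(h)$. Its minimum is $OPT(\mathbf a)$, and $\mathrm{Opt}(\mathbf a)$ is the set of locations that attain it.

**Standing assumption.** Every profile has an optimal location.

No optimal mechanism can exist without this assumption. It holds whenever the space is *proper*, meaning that closed balls are compact.

### 2.1 Mechanism Properties

A mechanism maps each profile of $n$ reports to a lottery. It is *strategyproof* if no agent can lower her expected cost by changing her own report. It has *approximation ratio* $\phi$ if its social cost never exceeds $\phi\cdot OPT(\mathbf a)$, and it is *optimal* if this holds with $\phi=1$. We write $\rho_n$ for the infimum of the ratios of all randomized strategyproof $n$-agent mechanisms on $\mathcal X$.

The *Random Dictator* (RD) mechanism returns the report of a uniformly chosen agent.

### 2.2 Weights and Chambers

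Given a profile and weights $w\in\mathbb R^n_{\ge0}$, a location is *$w$-optimal* if it minimizes $w\cdot c(z)$. Such a location exists when $w$ is a positive integer vector, since we can duplicate agents.

A *sign vector* is an element of $\{-1,0,1\}^n$. Delete from the open positive orthant all hyperplanes $w\cdot s=0$, where $s$ is a nonzero sign vector. The remaining connected components are open convex cones, which we call *chambers*. A chamber records, for every two disjoint coalitions, which of them is heavier.

Every $w\ge0$ lies in the closure of some chamber. If $w$ and $w'$ have the same sign (positive, zero or negative) against every sign vector, then they lie in the closures of the same chambers.

## 3 Sharp Spaces

**Definition 1.** A space is *sharp* if $SC(\mathbf a,z)\ge OPT(\mathbf a)+d(z,\mathrm{Opt}(\mathbf a))$ for all profiles $\mathbf a$, of any size, and all locations $z$.

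In the terminology of Burke and Ferris [7], every social cost function has weak sharp minima with modulus $1$.

**Definition 2.** The *Priority Median* (PM) mechanism gives agent $i$ the weight $\omega_i=1+2^{-i}$, and returns an arbitrary $\omega$-optimal location.

**Theorem 1.** *For a metric space in which every profile has an optimal location, the following are equivalent.*

- *(i) $\liminf_{n\to\infty}\rho_n=1$.*
- *(ii) The space is sharp.*
- *(iii) For every profile $\mathbf a$ and point $x$, some location is optimal both for $\mathbf a$ and for $(\mathbf a,x)$.*
- *(iv) For every profile and every chamber $C$, some location $z_C$ is $w$-optimal for all $w\in C$.*
- *(v) For every $n$, the PM mechanism is well defined, optimal and strategyproof.*

We first derive (v) from (iv). We then show that (i) and (ii) each force an integrality property of the metric, and that this property implies (iv).

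### 3.1 The Priority Median

**Observation 2.** *A location $z_C$ as in (iv) is $w$-optimal for all $w$ in the closure of $C$. For $w\in C$, every $w$-optimal location has the cost vector $c(z_C)$.*

Indeed, for any location $z$, the linear function $w\mapsto w\cdot(c(z)-c(z_C))$ is nonnegative on the open set $C$. It is therefore nonnegative on the closure. If it vanishes at a point of $C$, then it vanishes identically.

**Lemma 3.** *If (iv) holds for all profiles of size $n$ and $n+1$, then PM is well defined, optimal and strategyproof for $n$ agents.*

*Proof.* For a nonzero sign vector $s$, the number $\sum_i s_i2^{-i}$ is nonzero and has absolute value below $1$. Hence $\sum_i s_i(1+\tau2^{-i})\neq0$ for all $\tau\in(0,1]$. It follows that $\omega$ lies in a chamber whose closure contains $(1,\dots,1)$. By Observation 2, $\omega$-optimal locations exist, they all have the same cost vector, and they minimize the social cost.

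Suppose that agent $i$ is located at $x$ and reports $y$. Let $z$ be the truthful outcome, and let $z'$ be the outcome after the deviation. We will transfer her weight from $x$ to $y$ gradually and follow the optimum, as in parametric linear programming [11].

Consider the profile $(\mathbf a_{-i},x,y)$ of size $n+1$, whose last two coordinates we index by $x$ and $y$. Let
$$w^0=(\omega_{-i},\omega_i,0),\qquad w^1=(\omega_{-i},0,\omega_i).$$
Choose a small positive vector $\xi$ in general position, so that the following hold:

- For $t=0,1$, the point $w^t+\xi$ lies in a chamber $C^t$ whose closure contains $w^t$.
- The segment from $w^0+\xi$ to $w^1+\xi$ meets the deleted hyperplanes one at a time.

Suppose that the segment passes from a chamber $C$ to a chamber $C'$ through the hyperplane $w\cdot s=0$. Orient $s$ so that $(w^1-w^0)\cdot s<0$, which means that $s_y<s_x$. Both $z_C$ and $z_{C'}$ are optimal on a relatively open part of the hyperplane, so
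$$c(z_{C'})-c(z_C)=\mu s$$
for some real $\mu$. Just after the crossing, $w\cdot s<0$ and $z_{C'}$ is optimal, so $\mu\ge0$. Since $s$ is a sign vector, $s_x>s_y$ implies $s_x\ge0$. Thus no crossing brings the facility closer to $x$, and
$$d(x,z_{C^0})\le d(x,z_{C^1}).\tag{1}$$

The location $z_{C^0}$ is $w^0$-optimal, so it is $\omega$-optimal for the truthful profile. Therefore $d(x,z_{C^0})=d(x,z)$.

Likewise, $z_{C^1}$ is $\omega$-optimal for the reported profile, so its distances to $\mathbf a_{-i}$ and to $y$ equal those of $z'$. It is also optimal for $w^1+\xi$, which gives $x$ a positive weight. Therefore $d(x,z_{C^1})\le d(x,z')$. Together with (1), this gives $d(x,z)\le d(x,z')$. ∎

### 3.2 Lower Bounds via Slopes

Fix a profile $\mathbf a\in\mathcal X^n$ and a location $z$. For $p\ne z$, define $u(p)\in[-1,1]^n$ by
$$u_i(p)=\frac{d(a_i,z)-d(a_i,p)}{d(z,p)}.$$
This is the gain of agent $i$ per unit of distance when the facility moves from $z$ to $p$. Let $S$ be the closed convex hull of these vectors and of $0$. The *slope* at $z$ is
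$$\sigma(w)=\max_{u\in S}\,w\cdot u\ \ge 0 .$$
Note that $z$ is $w$-optimal if and only if $\sigma(w)=0$.

Call $s\in S$ *exposed* if it is the unique maximizer for some positive $w$. We use three standard facts about support functions of compact convex sets:

- The weights with a unique maximizer are dense.
- At such a weight $w$, the function $\sigma$ is differentiable, and its gradient is the maximizer $s$.
- At such a weight, $u^k\in S$ and $w\cdot u^k\to\sigma(w)$ imply $u^k\to s$.

**Definition 3.** A space is *integral* if, for all $\mathbf a$ and $z$, every exposed point of $S$ is a sign vector.

Our first step turns nearly optimal mechanisms into a statement about exact optima. Let $K(\mathbf a)\subseteq\mathbb R^n$ be the closure of the set of finite cost vectors of lotteries. A vector $c\in K(\mathbf a)$ is $w$-optimal if $w\cdot c\le w\cdot c(p)$ for all locations $p$.

**Lemma 4.** *Assume (i). Let $\mathbf a$ be a profile, let $w\ge0$, and let $w'$ be obtained by moving weight $t\in(0,w_i)$ from coordinate $i$ to coordinate $j$. Then $K(\mathbf a)$ contains a $w$-optimal vector $c$ and a $w'$-optimal vector $c'$ with $c_i\le c'_i$.*

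*Proof.* Scale the weights and $t$ so that the weights sum to $1$. Take a sequence of population sizes $N\to\infty$, and strategyproof mechanisms for them with ratios $\phi_N\to1$. Place $N_k$ of the $N$ agents at $a_k$, where $N_k/N\to w_k$. Let $c^N_k$ be the expected distance from $a_k$ to the outcome.

Now move $\lfloor tN\rfloor$ agents from $a_i$ to $a_j$, one at a time, as in the partial group strategyproofness argument of [15]. No step lowers the expected distance from $a_i$ to the facility, since otherwise the moving agent would have a manipulation. Hence the final vector $c'^N$ satisfies $c_i^N\le c_i'^N$.

For every location $p$,
$$\sum_k\frac{N_k}{N}\,c_k^N\ \le\ \phi_N\sum_k\frac{N_k}{N}\,d(a_k,p).$$
So the coordinates of $c^N$ with positive weight are bounded, and by the triangle inequality all coordinates are bounded. The same inequality shows that every limit point of $c^N$ is $w$-optimal. The argument applies equally to $c'^N$ and $w'$. Take a subsequence along which both vectors converge. ∎

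The next lemma is the main step. If a move of the facility benefits an agent at a rate strictly between $0$ and $1$, she can exaggerate by reporting its destination. If the move harms her at such a rate, she can exaggerate by reporting its origin. Placing the right weight at $z$ makes the exaggeration decisive.

**Lemma 5.** *If (i) holds, then the space is integral.*

*Proof.* Let $s$ be exposed by $w$, and suppose that, say, $0<|s_1|<1$. Since $0\in S$ and $s\neq0$, we have $\sigma(w)>0$. There is an $\eta>0$ such that
$$u\in S\ \text{ and }\ w\cdot u\ge\sigma(w)-\eta\quad\Longrightarrow\quad u_1s_1>0.\tag{2}$$

Add $z$ to the profile as coordinate $0$. For every $c\in K(z,\mathbf a)$ there is a $u\in S$ with
$$c_i=d(a_i,z)-c_0u_i\qquad(1\le i\le n).\tag{3}$$
For a lottery with $c_0>0$, take the average of $u(p)$ under the lottery reweighted by $d(z,p)$. For a lottery with $c_0=0$, take $u=0$. The property passes to the closure because $S$ is compact. It also remains valid if further points are added to the profile.

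Give $z$ a weight $\lambda$. By (3), the weighted cost of $c$ minus the weighted cost of the location $z$ equals
$$c_0\,(\lambda-w\cdot u).\tag{4}$$
In particular, if $\lambda>\sigma(w)$, then every optimal vector has $c_0=0$, and hence $c_1=d(a_1,z)$.

*Case I: $0<s_1<1$.* Fix $t\in(0,w_1)$ with $2t\le\eta$, and set $\lambda=\sigma(w)+t(1-s_1)/2$. With weights $(\lambda,w)$, every optimal vector has $c_1=d(a_1,z)$.

Since $\sigma(w)>0$, there are locations $p$ with $w\cdot u(p)$ arbitrarily close to $\sigma(w)$, and hence with $u(p)$ arbitrarily close to $s$. Choose one that satisfies
$$w\cdot u(p)+t\,(1-u_1(p))>\lambda.$$
Add $p$ as coordinate $n+1$ with weight zero, and then move weight $t$ from $a_1$ to $p$. For a vector $c'$, with $u$ given by (3), the difference (4) becomes
$$c'_0(\lambda-w\cdot u+tu_1)+t\big(c'_{n+1}-d(p,z)\big).\tag{5}$$
By the choice of $p$, this expression is negative for the location $p$. It is therefore negative for every optimal vector $c'$.

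On the other hand, $u_1\ge-1$ and $c'_{n+1}\ge d(p,z)-c'_0$, so (5) is at least $c'_0(\lambda-w\cdot u-2t)$. Hence every optimal $c'$ has $c'_0>0$ and $w\cdot u>\lambda-2t>\sigma(w)-\eta$. By (2) we get $u_1>0$, and by (3) we get $c'_1<d(a_1,z)$. This contradicts Lemma 4.

*Case II: $-1<s_1<0$.* Let $e_1$ be the first unit vector. Since $\sigma(w-te_1)=\sigma(w)+t|s_1|+o(t)$, we can fix $t\in(0,w_1)$ with $\sigma(w-te_1)<\sigma(w)+t$. Choose $\lambda$ such that
$$\max\{0,\ \sigma(w)-\eta,\ \sigma(w-te_1)-t\}<\lambda<\sigma(w).$$
With weights $(\lambda,w)$, some location is strictly better than $z$. Thus (4) is negative for every optimal vector $c$, which gives $c_0>0$ and $w\cdot u>\lambda$. By (2) we get $u_1<0$, so $c_1>d(a_1,z)$.

Now move weight $t$ from $a_1$ to $z$. Since $\lambda+t>\sigma(w-te_1)$, every optimal vector $c'$ has $c'_1=d(a_1,z)$. This again contradicts Lemma 4. ∎

**Lemma 6.** *Every sharp space is integral.*

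*Proof.* We first show that $\sigma(W)$ is an integer for every positive integer vector $W$. Suppose that its fractional part is $\theta\in(0,1)$. Let $\mathbf b$ be the profile with $W_i$ agents at each $a_i$ and $\lfloor\sigma(W)\rfloor$ further agents at $z$. Then
$$\sup_{p\ne z}\frac{SC(\mathbf b,z)-SC(\mathbf b,p)}{d(z,p)}=\theta .$$
Hence $0<SC(\mathbf b,z)-OPT(\mathbf b)\le\theta\, d(z,\mathrm{Opt}(\mathbf b))$, which contradicts sharpness.

The rest follows the idea of the Edmonds–Giles integrality criterion [9]. Let $s$ be exposed by $w$, and let $W=\lceil Nw\rceil$ coordinatewise. Let $u,u'\in S$ be maximizers for $W$ and for $W+e_i$, respectively. Then
$$u_i\le\sigma(W+e_i)-\sigma(W)\le u'_i .$$
As $N\to\infty$, both $w\cdot u$ and $w\cdot u'$ tend to $\sigma(w)$, so $u$ and $u'$ tend to $s$. Thus $s_i\in[-1,1]$ is a limit of integers. ∎

### 3.3 Proof of Theorem 1

By Lemmas 5 and 6, each of (i) and (ii) implies that the space is integral.

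*Integrality implies (iv).* Fix $\mathbf a$ and $z$, and let $T$ be the set of exposed points of $S$. It is a finite set of sign vectors. The identity $\sigma(w)=\max_{s\in T}w\cdot s$ holds on a dense set of positive weights, and by continuity it holds for all positive weights. So $z$ is $w$-optimal exactly when $w\cdot s\le0$ for all $s\in T$. This condition is constant on each chamber. Every chamber contains an integer vector, and any location that is optimal for this vector can serve as $z_C$.

*(iv) implies (iii).* Consider the profile $(\mathbf a,x)$. The weights $(1,\dots,1,\lambda)$ with $0<\lambda<1$ all have the same sign against every sign vector. So they lie in the closure of a single chamber $C$, and so do the weights with $\lambda=0$ and $\lambda=1$. By Observation 2, $z_C$ is optimal for both profiles.

*(iii) implies (ii).* Let $p$ be optimal both for $\mathbf a$ and for $(\mathbf a,z)$. Comparing $p$ with $z$ in the second profile gives $OPT(\mathbf a)+d(z,p)\le SC(\mathbf a,z)$.

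Finally, (iv) implies (v) by Lemma 3, and (v) trivially implies (i). ∎

**Remark.** In a sharp space, we may draw the priority order uniformly at random. The resulting mechanism is anonymous and optimal, and it is strategyproof for every draw.

## 4 Graphs and Other Spaces

### 4.1 A Test via Linear Programming

Say that a polyhedron $P\subseteq\mathbb R^n$ *represents* a profile if its recession cone is $\mathbb R^n_{\ge0}$, it contains the cost vector of every location, and each of its vertices is such a vector.

**Lemma 7.** *If $P$ represents $\mathbf a$, then (iv) holds for $\mathbf a$ if and only if every bounded edge of $P$ is parallel to a sign vector.*

*Proof.* Suppose that the edges have this form. For $w$ in a chamber, the face of $P$ that minimizes $w$ is bounded and contains no edge, so it is a vertex. This vertex is locally constant in $w$, and hence constant on the chamber.

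Conversely, assume (iv). A bounded edge is the minimizing face for a relatively open set of positive weights in the hyperplane orthogonal to it. By Observation 2, none of these weights lies in a chamber. So this hyperplane is one of the finitely many deleted hyperplanes. ∎

In a finite space, call two points $p\neq q$ a *tied pair* if there are positive weights on all the points of $\mathcal X$ for which the optimal set is exactly $\{p,q\}$.

**Theorem 8.** *A finite metric space is sharp if and only if every tied pair satisfies*
$$d(x,p)-d(x,q)\in\{-d(p,q),\,0,\,d(p,q)\}\qquad\text{for all }x\in\mathcal X.$$
*For rational distances, this can be decided in polynomial time.*

*Proof.* Let $\mathbf a^*$ list every point once, and let $P$ be the convex hull of its cost vectors plus the nonnegative orthant. Then $P$ represents $\mathbf a^*$. Each $c(z)$ is a vertex, as we see by giving $z$ a very large weight. The bounded edges of $P$ therefore correspond to the tied pairs. The vector $c(p)-c(q)$ has the entry $d(p,q)$ in coordinate $q$. By Lemma 7, the displayed condition is thus equivalent to (iv) for $\mathbf a^*$.

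This in turn implies (iv) for any profile $\mathbf a$ and chamber $C$. Given $w\in C$, let $\bar w_x$ be the total weight of the agents at $x$. The sign of $\bar w$ against any sign vector is the same for all $w\in C$. So all the vectors $\bar w$ lie in the closure of one chamber for $\mathbf a^*$, and they share an optimal location.

Finally, $\{p,q\}$ is a tied pair if and only if the following linear system in $|\mathcal X|$ variables is feasible:
$$w\ge\mathbf 1,\qquad w\cdot c(p)=w\cdot c(q),\qquad w\cdot c(z)\ge w\cdot c(p)+1\quad(z\ne p,q).$$
It suffices to solve one such system for each pair. ∎

### 4.2 Unweighted Graphs

In this subsection, $\mathcal X$ is the vertex set of a finite connected graph with unit edge lengths. We use two results from metric graph theory, each of which holds for every profile.

- Bandelt and Chepoi [4] showed that in a graph with *connected medians*, every non-optimal vertex has a neighbor of lower social cost. This class includes median graphs, weakly median graphs and basis graphs of matroids. It also includes *Helly graphs*, in which pairwise intersecting balls always have a common vertex.
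- Bénéteau et al. [6] showed that in a graph with *$G^2$-connected medians*, every non-optimal vertex is within distance two of a vertex of lower social cost. This class includes benzenoids and bipartite absolute retracts, which are bipartite.

**Corollary 9.** *PM is optimal and strategyproof on every graph with connected medians, and on every bipartite graph with $G^2$-connected medians.*

*Proof.* Start at any vertex, and take improving steps until an optimum is reached. A step of length one saves at least $1$, because costs are integers. In a bipartite graph, a step of length two changes every distance by an even number, so it saves at least $2$. The total saving is at least the distance traveled, so the graph is sharp. ∎

**Proposition 10.** *The circle $C_M$ with $M\ge3$ vertices is sharp if and only if $M\in\{3,4,6\}$.*

*Proof.* For any other $M$, there is an integer $k$ with $M/3<k<M/2$. Place three agents at $0$, $k$ and $M-k$, and let $g=M-2k$, so that $0<g<k$. Vertex $k$ has social cost $k+g$. For $0\le j<k$, the vertices $\pm j$ have social cost
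$$k+\min\{j+k,\ k-j+g\}>k+g.$$
Every remaining vertex is at distance at least $k$ from $0$, and so costs at least $k+g$. Thus vertex $0$ is at distance $k$ from the optimal set, while its social cost $2k$ exceeds the optimum by only $k-g$.

Now let $M\in\{3,4,6\}$. A vertex at distance one from the optimal set has excess cost at least $1$. Distance two occurs only for even $M$, and then the excess is at least $2$ by parity. Distance three occurs only in $C_6$, at the antipode of a unique optimum. The social costs of antipodal vertices have a constant sum, so this antipode is the unique worst vertex. Its neighbors have excess at least $2$, so its own excess is at least $3$. ∎

The graph $C_6$ is the space of rankings of three alternatives under the Kemeny distance. Incentives in that space were studied by Athanasoglou [3].

The next example shows that Theorem 1 has to refer to unbounded populations.

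**Proposition 11.** *For every $n$, there is a graph that is not sharp, but on which PM is optimal and strategyproof for up to $n$ agents.*

*Proof.* Let $G$ be the complement of a cycle on $3n+6$ vertices. Cyclically consecutive vertices are at distance $2$, and all other pairs are at distance $1$. Any $n+1$ vertices have a common neighbor outside the set.

Add a new vertex adjacent to all the others. Distances do not change. The new graph is a Helly graph, since the new vertex belongs to every ball of positive radius, and so it satisfies (iv). A profile of at most $n+1$ vertices of $G$ has the same set of cost vectors in both graphs. Hence Lemma 3 applies to $G$ for up to $n$ agents.

Now place $2,0,2,2,1,2$ agents on the vertices $-2,-1,0,1,2,3$, respectively, and four agents on each other vertex. If $W_z$ is the number of agents at $z$, then the social cost of $z$ is a constant plus $W_{z-1}+W_{z+1}-W_z$. This expression equals $0$ at vertex $0$, equals $1$ at vertex $1$, and is at least $2$ elsewhere. Since $d(0,1)=2$, the graph is not sharp. ∎

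### 4.3 Continuous Spaces

**Corollary 12.** *Let $\mathcal X$ be a finite connected continuous graph that contains a cycle, or a complete connected Riemannian manifold of dimension at least two. Then there is a $\delta>0$ such that $\rho_n\ge1+\delta$ for all sufficiently large $n$.*

*Proof.* These spaces are proper, so by Theorem 1 it suffices to violate sharpness.

In a graph, take a shortest cycle and scale its length to $10$. Distances along a shortest cycle agree with distances in the graph. Place two agents on it at distance $4$. The optimal set is the arc between them, since a second shortest path would create a shorter cycle. The midpoint of the complementary arc has excess cost $2$, and its distance from the optimal set is $3$.

In a manifold, place two agents at distinct, sufficiently close points. The optimal set is the unique shortest geodesic between them. The social cost is smooth near the midpoint of this geodesic, and is minimal there. Moving a distance $\varepsilon$ in a perpendicular direction raises it by $O(\varepsilon^2)$, while the distance to the geodesic is $(1-o(1))\varepsilon$. ∎

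A space is *hyperconvex* [2] if closed balls $B(x_i,r_i)$ have a common point whenever $r_i+r_j\ge d(x_i,x_j)$ for all $i,j$. Every metric space embeds isometrically in a hyperconvex space, namely the space of bounded functions on it with the supremum distance.

**Proposition 13.** *Every hyperconvex space is sharp.*

*Proof.* Given $\mathbf a$, let
$$P=\{r\in\mathbb R^n:\ r_i+r_j\ge d(a_i,a_j)\text{ for all }i,j\},$$
where $i=j$ is included. This polyhedron has recession cone $\mathbb R^n_{\ge0}$ and contains all cost vectors. By hyperconvexity, every $r\in P$ satisfies $r\ge c(z)$ for some $z$, and equality must hold when $r$ is a vertex. So $P$ represents $\mathbf a$, and in particular an optimal location exists.

The direction $v$ of an edge of $P$ spans the solution space of a set of equations of the form $v_i+v_j=0$. The vector of signs of $v$ solves the same equations, so it is parallel to $v$. Now apply Lemma 7 and Theorem 1. ∎

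Thus every metric space is contained in one where PM is optimal and strategyproof. No configuration of points, not even a continuous circle, rules out such a mechanism merely by being present. Gomes et al. [13] found a related benefit of additional facility locations for the maximum cost.

## 5 Three Agents in Any Proper Space

We now turn to upper bounds that do not require sharpness. For three agents on a star, every mechanism that only selects reported locations has a ratio of at least $\frac43$ [16]. An improvement must therefore use other points of the space.

Throughout this section, $\{i,j,k\}=\{1,2,3\}$ and $d_{ij}=d(a_i,a_j)$. Define
$$r_i=\tfrac12(d_{ij}+d_{ik}-d_{jk}),\qquad R=r_1+r_2+r_3,\qquad g_i(h)=\tfrac12\big(c_j(h)+c_k(h)-d_{jk}\big).$$
All of these quantities are nonnegative. We call $g_i(h)$ a *detour*: it is half the expected extra length of a trip from $a_j$ to $a_k$ through the facility. Direct substitution gives
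$$c_i(h)=r_i+g_j(h)+g_k(h)-g_i(h),\qquad SC(\mathbf a,h)=R+\textstyle\sum_i g_i(h).\tag{6}$$
The location $a_i$ has $g_i=r_i$ and $g_j=g_k=0$.

Let $D(\mathbf a)=\min_h\max_i g_i(h)$. In a proper space, this minimum is attained. Indeed, outside a large closed ball, all three detours exceed those of $a_1$. The detour vectors of the locations inside the ball form a compact subset of $\mathbb R^3$, whose convex hull is also compact.

**Definition 4.** The *Equal Detour* (ED) mechanism runs RD with probability $\frac67$. With probability $\frac17$, it draws the facility from a lottery $h_{\mathbf a}$ that attains $D(\mathbf a)$.

Mixing in RD to offset the gain from manipulating another rule is a known idea, used for example in the centroid mechanism of Tang et al. [22]. A general metric space has no centroid, and $h_{\mathbf a}$ may jump when a report changes slightly. The proof shows that the agent's *cost* under $h_{\mathbf a}$ does not jump, and that this is enough.

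**Theorem 14.** *For three agents in any proper metric space, ED is strategyproof and has an approximation ratio of at most $\frac97$.*

*Proof.* We first show that all three detours of $h_{\mathbf a}$ equal $D=D(\mathbf a)$. This is clear if $D=0$. Suppose that $D>0$ and $g_i(h_{\mathbf a})<D$. Mixing in $a_i$ with a small probability keeps $g_i$ below $D$, and multiplies the other two detours by a factor smaller than $1$. This contradicts the minimality of $D$. By (6), we conclude that
$$c_i(h_{\mathbf a})=r_i+D .\tag{7}$$

For strategyproofness, fix $a_2$ and $a_3$, and let $F(a_1)$ be the cost (7) of agent 1. Then $F(a_1)=\min_h\max_i\,(r_1+g_i(h))$. Up to terms that do not depend on $a_1$, the three expressions in the maximum are
$$\tfrac12(d_{12}+d_{13}),\qquad\tfrac12\big(d_{12}+c_1(h)\big),\qquad\tfrac12\big(d_{13}+c_1(h)\big).$$
For fixed $h$, each of them is 1-Lipschitz in $a_1$. Hence $F$ is 1-Lipschitz.

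Suppose that agent 1 reports $a_1'$, at distance $\varepsilon$ from $a_1$, and let $\mathbf a'$ be the resulting profile. Then
$$E_{z\sim h_{\mathbf a'}}[d(a_1,z)]\ \ge\ F(a_1')-\varepsilon\ \ge\ F(a_1)-2\varepsilon .$$
So she gains at most $\frac17\cdot2\varepsilon$ from this part of the mechanism. She loses exactly $\frac67\cdot\frac{\varepsilon}{3}=\frac27\varepsilon$ from RD, so the deviation is not profitable.

For the approximation ratio, the social cost of RD is $\frac43R$. Applying (6) to an optimal location shows that $R+D\le OPT(\mathbf a)$. By (7), the social cost of ED is
$$\frac67\cdot\frac43R+\frac17(R+3D)=\frac97R+\frac37D\ \le\ \frac97\,OPT(\mathbf a).\qquad∎$$

## 6 Discussion

| Metric space | Agents | Best strategyproof ratio |
|---|---|---|
| Sharp | all $n$ | $1$, attained by PM (Thm. 1) |
| Not sharp | all large $n$ | at least $1+\delta$ (Thm. 1) |
| $C_3$, $C_4$, $C_6$; finite graphs with connected medians; hyperconvex spaces | all $n$ | $1$ (Cor. 9, Props. 10 and 13) |
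| Other circles; continuous graphs with a cycle; complete manifolds of dimension at least 2 | all large $n$ | at least $1+\delta$ (Prop. 10, Cor. 12) |
| Worst case over proper spaces | $3$ | at most $\frac97$ (Thm. 14), at least $\frac{13}{12}$ [16] |

**Table 1.** Summary of the results. Optimal locations are assumed to exist, and $\delta>0$ depends on the space.

Theorem 1 identifies what the known optimal mechanisms have in common. Whenever the optimum is strategyproof for all populations, it depends on the agents' weights only through comparisons between disjoint coalitions. At each elementary change of the optimum, all affected agents gain or lose the same amount, so nobody has an intensity of preference to exaggerate.

The theorem does not say how large the loss is in a space that is not sharp. It would be useful to bound $\delta$ in terms of the geometry of the space. For three agents, the exact worst-case ratio remains open, and we have no reason to believe that $\frac97$ is best possible.
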